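# A Dichotomy for Priced Deletion with Finitely Many Forbidden Patterns, with Applications to Control in Group Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In Group Identification, a social rule turns the opinions that individuals hold about each other into a set of socially qualified individuals. In relaxed destructive control, an attacker deletes individuals, possibly including targets, so that no target is selected. We classify the priced version of this attack for every rule that selects an individual exactly when they occur as the root of one of finitely many patterns.

The classification follows from a theorem on relational structures. For every finite family of forbidden induced substructures, of any arity and not necessarily connected, priced vertex deletion is either NP-complete or solvable by guessing a constant number of vertices and computing a minimum cut. Without prices, the optimum can either be found up to an additive constant in polynomial time, or it is NP-hard to approximate within some factor greater than 1.

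The priced dichotomy does not extend to infinite families. If P ≠ NP, then for a polynomial-time variant of the liberal-start-respecting rule the attack is neither in P nor NP-complete, with or without prices.

## 1 Introduction

Suppose that the members of a society must decide which of them count as experts. Everyone states an opinion about everyone, and a *social rule* selects the *socially qualified* individuals. This model goes back to Kasher and Rubinstein [11]. An outsider who can exclude participants may be able to change the result, and one would like to know when such an attack can be planned efficiently.

Junker [10] asks what it is that makes an attack problem hard. His results show that similar rules can behave very differently: one leads to a minimum separator, another to Vertex Cover. We answer the question for priced deletion under all rules described by finitely many patterns. Unless P = NP, guessing a bounded number of individuals and computing a minimum cut accounts for every tractable case.

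### 1.1 Relevant social rules

The consent rules [15] count the opinions about each individual. The liberal-start-respecting (LSR) rule [4] spreads qualification outwards from those who qualify themselves.

We study *pattern rules*, under which a bounded set of individuals and their mutual opinions certify that someone is socially qualified. Examples are the consent rules $f^{(s,1)}$ and the LSR rule stopped after a fixed number of iterations. A certificate may use negative opinions, and it may involve individuals who have no connection to each other.

### 1.2 Manipulative attacks

Our main attack is the relaxed destructive control by deleting individuals introduced in [10]. We also consider a version in which every individual has a deletion price. For a pattern rule, the attacker must destroy all copies of finitely many induced subgraphs in a digraph with loops and marked targets. We therefore study vertex deletion in general relational structures.

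### 1.3 Related work

Yang and Dimitrov [16] began the study of control in Group Identification, and Erdélyi, Reger and Yang [5] added destructive objectives and bribery. Junker [10] showed that relaxed destructive control is polynomial for the LSR rule and for consent rules with $s=1$, and NP-complete for consent rules with $s\ge2$. He also found rules for which prices change the complexity of bribery.

Lewis and Yannakakis [14] proved that vertex deletion is NP-hard for every nontrivial hereditary graph property. Foucaud et al. [9] extended this to nontrivial hereditary properties of loopless edge-coloured graphs that hold on all independent sets. Once there are several kinds of vertices, nontrivial tractable cases appear. The closest earlier result is the dichotomy of Yannakakis [17] for bipartite graphs and 0–1 matrices, where the tractable matrix classes are those of bounded rank. These theorems allow infinitely many forbidden structures. Theorem 4 shows that no such dichotomy exists for our structures, unless P = NP.

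Esmer et al. [6] classified vertex deletion to list $H$-colourable graphs. Deletion to a universal first-order property always has a constant-factor approximation [12], and parameterized complexity has been classified by quantifier prefix [8]. Bodirsky and Semanišinová [3] proved a dichotomy for deleting arcs to falsify a union of conjunctive digraph queries. None of these works separates P from NP-complete for all individual universal sentences.

We borrow several ideas. Repeating structures and choosing an extremal obstruction come from [14]. Guessing representatives to shorten colour lists is standard for matrix partitions [7], and the minimum cut on two-sided lists appears in [6]. The ultrafilter products in Section 7 are a standard model-theoretic way to build indiscernible sequences. Theorem 4 uses Ladner's diagonalization [13].

### 1.4 Our contributions

Table 1 lists the results. Theorems 1 and 2 hold for every finite relational signature and give structural criteria for the two sides.

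| Forbidden family | Prices | Result |
|---|---|---|
| any finite family | yes | in P or NP-complete (Theorem 1) |
| any finite family | no | solvable up to an additive constant, or NP-hard to approximate within some $1+\varepsilon$ (Theorem 2) |
| a suitable infinite family | either | neither in P nor NP-complete, if P ≠ NP (Theorem 4) |

*Table 1: Overview. Corollaries 1 and 2 give the consequences for social rules.*

The main difficulty is that the permitted structures need not be closed under disjoint union. There may be no neutral way to put two gadgets side by side, since the relations between them may have to depend on their order. Moreover, the failure of all reductions must be turned into one algorithm for all inputs.

### 1.5 Organisation

Sections 2 to 4 contain the definitions. Section 5 states the dichotomies and gives the algorithm. Sections 6 and 7 prove the hardness parts. Section 8 returns to social rules, and Section 9 lists open questions.

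## 2 Basic definitions and notation

### 2.1 Structures and labels

Fix a finite relational signature with arities between $1$ and $r$, where $r\ge2$. A *structure* $G$ consists of a vertex set $V(G)$ and a set of *facts* $R(x_1,\dots,x_j)$. Substructures are always induced.

Throughout, $\mathcal F$ is a finite family of nonempty structures with at most $h$ vertices each. A structure is *$\mathcal F$-free* if it contains no copy of a member of $\mathcal F$. These are exactly the properties expressed by universal first-order sentences.

A *context* is an $\mathcal F$-free structure $M$, possibly empty or infinite. A *structure over $M$* is a structure that contains $M$. By its vertices we mean those outside $M$. It is *good* if it is $\mathcal F$-free, including $M$.

The *label* of a nonempty set $X$ of at most $r$ vertices is the set of facts whose entries outside $M$ form exactly $X$. Labels of different sets can be chosen independently, and together they determine the structure. We compare labels by renaming vertices. In particular, the label of $(y,x)$ is the reversal of that of $(x,y)$.

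In a *marked* structure, labels may also carry *marks* from some fixed set. Marks are carried along by renaming and have no effect on whether the structure is good.

### 2.2 Standard tools

We use Ramsey's theorem, the Erdős–Szekeres theorem on monotone subsequences, and the compactness theorem of first-order logic. A maximum-weight independent set in a bipartite graph can be found by a minimum cut.

Let $\tau(\Gamma)$ be the vertex cover number of a graph $\Gamma$. For some $\varepsilon>0$, approximating $\tau$ within $1+\varepsilon$ is NP-hard on graphs of maximum degree three [1, 2]. Replacing every edge by a path with an odd number $j$ of edges increases $\tau$ by $|E(\Gamma)|(j-1)/2$.

A statement holds *almost everywhere* for an ultrafilter if it holds on a member of that ultrafilter. The product $\mathcal U\otimes\mathcal V$ consists of the sets $A$ with $\{x:\{y:(x,y)\in A\}\in\mathcal V\}\in\mathcal U$. A coordinate projection of a product is the product of the corresponding projections.

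### 2.3 Group Identification notation

A *society* is a finite set $N$ with a profile $\varphi:N\times N\to\{-1,1\}$. We say that $a$ *qualifies* $b$ if $\varphi(a,b)=1$. These pairs are the arcs of the *qualification graph*.

## 3 Social rules

A social rule $f$ assigns a set $f(N',\varphi)\subseteq N'$ to every $N'\subseteq N$.

**Liberal-start-respecting rule.** The rule $f^{\mathrm{LSR}}$ selects the individuals who are reachable within $N'$ from someone who qualifies themselves.

**Pattern rules.** A *pattern* is a society with a distinguished root. A pattern rule is given by finitely many patterns. It selects $a$ if and only if some subset of $N'$ induces a copy of one of them with root $a$. These are the rules definable by existential first-order formulas.

**Objection rules.** An objection rule selects exactly the individuals that some fixed pattern rule rejects. The consent rules $f^{(1,t)}$ and selection by unanimity are examples.

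**Example 1.** Call a self-qualifying individual *selective* if they disqualify some self-disqualifying individual. Let $f$ select everyone who qualifies themselves or is qualified by a selective individual. This is a pattern rule, and some of its patterns are disconnected.

To keep all targets out, an attacker must delete the self-qualifying targets. Unless all targets are deleted, the attacker can guess a surviving target $a$. A surviving self-qualifier who qualifies $a$ must qualify all surviving self-disqualifiers. One who disqualifies $a$ must qualify no surviving target. After the guess, the conflicts form a bipartite graph, so the attack is easy. Theorem 1 generalizes this algorithm.

## 4 Problem definitions

> **Priced $\mathcal F$-Deletion**
>
> **Given:** A finite structure $G$, positive integer prices $\rho$ on its vertices, and a budget $\ell$.
>
> **Question:** Is there a set $U\subseteq V(G)$ with $\rho(U)\le\ell$ such that $G-U$ is $\mathcal F$-free?

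> **Priced $f$-Relaxed Destructive Group Control by Deleting Individuals (R-DGCDI)**
>
> **Given:** A society $(N,\varphi)$, targets $A^-\subseteq N$, positive integer prices $\rho$, and a budget $\ell$.
>
> **Question:** Is there a set $U\subseteq N$ with $\rho(U)\le\ell$ and $A^-\cap f(N\setminus U,\varphi)=\emptyset$?

In the *unpriced* versions, all prices are $1$. The non-relaxed problem DGCDI forbids deleting targets. The constructive problem CGCDI also forbids this, and asks that all targets become socially qualified. Approximation always refers to the minimum total price. All problems that we consider are in NP.

We call $\mathcal F$ *hard over* a context $M$ if there are a finite substructure $M_0\subseteq M$ and an $\varepsilon>0$ for which the following is NP-hard: given a finite structure over $M_0$, approximate within $1+\varepsilon$ the least number of vertices outside $M_0$ whose deletion makes it good.

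Hardness over the empty context is hardness of approximation for the unpriced problem. Hardness over any context gives the same for the priced problem, because the vertices of $M_0$ can be made more expensive than all others together.

## 5 Priced deletion reduces to minimum cuts or is NP-complete

A *scheme* consists of:

- a finite context $C$ and a finite set $K$ of *colours*;
- a singleton label $\lambda(u)$ over $C$ for each $u\in K$;
- a nonempty set $A(u,v)$ of pair labels over $C$ for all $u,v\in K$, where $A(v,u)$ is the reversal of $A(u,v)$.

These labels are unmarked. The *size* of the scheme is $|C|+|K|$. Up to isomorphism, there are finitely many schemes of each size.

A structure over $C$ *fits* the scheme if it has a colouring $c$ in which each vertex $x$ has label $\lambda(c(x))$ and each pair $(x,y)$ of distinct vertices has a label in $A(c(x),c(y))$. Larger sets are unrestricted. It *fully fits* if such a colouring uses all colours. The scheme is *sound* if every structure that fits it is good.

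Two colours $u,v$, possibly equal, are *constrained* if $A(u,v)$ omits some pair label. Distinct colours $u,u'$ are *confusable* if $\lambda(u)=\lambda(u')$ and $A(u,w)\cap A(u',w)\ne\emptyset$ for every colour $w$. The scheme is *bipartite* if its constrained and confusable pairs together form a bipartite graph without loops.

**Theorem 1.** *Let $\mathcal F$ be finite, and consider the following condition.*

*(P) There is a $k$ such that every finite $\mathcal F$-free structure, viewed over a suitable substructure $C$, fully fits a sound bipartite scheme with context $C$ and size at most $k$.*

*If (P) holds, then priced $\mathcal F$-Deletion is in P. Otherwise it is NP-complete and NP-hard to approximate within some factor $1+\varepsilon$, even if all but a constant number of vertices have price $1$.*

**Theorem 2.** *Let $\mathcal F$ be finite, and consider the following condition.*

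*(U) There is a $k$ such that every finite $\mathcal F$-free structure, after the removal of at most $k$ vertices, fully fits a sound bipartite scheme with empty context and size at most $k$.*

*If (U) holds, then a solution of unpriced $\mathcal F$-Deletion that exceeds the optimum by at most $k$ can be found in polynomial time. Otherwise the problem is NP-hard to approximate within some factor $1+\varepsilon$.*

***Proof of the algorithmic parts.*** Try every sound bipartite scheme of size at most $k$. Guess a copy of its context $C$ in the input. Also guess distinct *representatives* $y_w$ outside $C$, one for each colour $w$, that fit the scheme with these colours.

At $y_w$, only the colour $w$ is *available*. At any other vertex $x$ outside $C$, a colour $u$ is available if $x$ has label $\lambda(u)$ and $(x,y_w)$ has a label in $A(u,w)$ for every $w$. Two distinct colours available at one vertex are confusable.

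Form a graph whose nodes are the pairs $(x,u)$ with $u$ available at $x$, and give $(x,u)$ weight $\rho(x)$. Join distinct nodes that belong to the same vertex. For $x\ne y$, join $(x,u)$ to $(y,v)$ if the label of $(x,y)$ is not in $A(u,v)$. Each edge joins confusable or constrained colours, so the graph is bipartite. Compute a maximum-weight independent set, and keep its vertices together with $C$.

The kept structure is $\mathcal F$-free by soundness. Under (P), some guess turns the structure kept by an optimal solution into an independent set. Under (U), the same holds after at most $k$ of its vertices are discarded. ∎

It remains to prove that (P) holds if $\mathcal F$ is hard over no context, and that (U) holds if $\mathcal F$ is not hard over the empty context. First we show why the two theorems must differ.

**Observation 1.** *For some finite $\mathcal F$, the unpriced problem is in P and the priced problem is NP-complete. For another, the unpriced problem is NP-complete but can be solved up to an additive error of $1$ in polynomial time.*

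***Proof.*** Require that at most one vertex is green, and that a ternary relation $R$ is empty whenever a green vertex is present. Without prices, deleting all green vertices is a solution. A better solution must delete all green vertices but one and nothing else, which is easy to test. With one expensive green vertex, we obtain 3-Hitting Set.

For the second claim, also forbid arcs from red to non-red vertices. Deleting all green vertices and a minimum vertex cover of these arcs is optimal up to $1$. To encode 3-SAT, take one green vertex, a forbidden arc between the two literals of each variable, and an $R$-triple for each clause. Let the budget be the number of variables. The deleted literals of a solution are then exactly the true literals of a satisfying assignment. ∎

## 6 Repeatable structures are governed by paths

Fix a context $M$. In this section, all structures over $M$ are marked and have finitely many vertices.

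In a *partial structure*, every singleton has a label, and every other set of at most $r$ vertices is labelled or *blank*. A *filling rule* labels the blank sets in order of increasing size, in a way that is invariant under renaming:

- A blank pair $(x,y)$ with $x$ before $y$ receives a label determined by the labels of $x$ and $y$.
- A larger blank set receives a label determined by the labels of its proper subsets.

The *sum* of structures $G_1,\dots,G_n$ places disjoint copies of them in this order and fills all sets that meet more than one copy.

A *path description* consists of two sets $S,T$ of singleton labels and a set $E$ of triples of labels. A pair $(x,y)$ is an *arc* if the labels of $x$, $y$ and $(x,y)$ form a triple in $E$. An *$S$–$T$ path* is a directed path, possibly with one vertex, from an $S$-vertex to a $T$-vertex.

**Theorem 3.** *Suppose that $\mathcal F$ is not hard over $M$. Fix a filling rule and a set $\mathcal B$ of structures all of whose sums, with repetitions allowed, are good. Then there is a path description such that:*

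1. *no member of $\mathcal B$ has an $S$–$T$ path;*
2. *every structure that uses only singleton labels occurring in $\mathcal B$ and has no $S$–$T$ path is good.*

The rest of this section proves Theorem 3. We allow only the singleton labels that occur in $\mathcal B$.

### 6.1 Pieces

A *piece* is a partial structure with a linearly ordered partition of its vertices into *cells*, such that no subset of a cell is blank. It is *loose* if all cells are singletons. Subpieces are obtained by restriction. The *completion* of a piece fills all its blank sets. Completion commutes with restriction.

A *shuffle* of disjoint pieces is their union, with the cells in any order that extends the given orders. Sets that meet more than one of the pieces are blank. In the *graph* of a piece, two vertices are adjacent if they lie in a common labelled set. Every piece is a shuffle of its connected components.

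Consider the classes of pieces that are closed under isomorphism, subpieces and shuffles, and whose completions are all good. Viewed as one-cell pieces, the members of $\mathcal B$ generate such a class. By Zorn's lemma, it lies in a maximal such class $\mathcal J$. All one-vertex pieces are in $\mathcal J$.

*Fact 1.* If $H\notin\mathcal J$, then some shuffle of copies of $H$ with a member of $\mathcal J$ has a completion that is not good. Otherwise the subpieces of these shuffles would form a larger class of the same kind.

*Fact 2.* To *collapse* some consecutive cells means to fill all blank subsets of their union and to merge them into one cell. The class $\mathcal J$ is closed under collapsing. Indeed, in any shuffle we can replace each collapsed cell by the original cells, kept consecutive, without changing the completion. The claim follows from Fact 1.

### 6.2 The reduction

A *joint* is a piece with a distinguished vertex, its *port*. A *link* from a joint $X$ to a joint $Y$ is a piece $H\notin\mathcal J$ with disjoint subpieces identified with $X$ and $Y$. It *respects* $X$ if $X$ is a union of cells of $H$.

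A *ring* consists of an odd number $p$, joints $X_0,\dots,X_p=X_0$, and links $H_i$ from $X_{i-1}$ to $X_i$. Every joint must be respected by at least one of its two links, and $X_0$ by both.

An *expansion* of an oriented simple graph without isolated vertices is built as follows. Replace each vertex by a copy of $X_0$. Replace each arc by fresh copies of $H_1,\dots,H_p$, glued along their joints. Sets that lie in no link are blank, and overlapping cells are merged. By the condition on joints, every resulting cell is a cell of some link. Order the cells in any way that agrees with all links.

The ring is *clean* if, in every expansion, deleting any set of ports that includes a port of every link leaves a member of $\mathcal J$.

**Lemma 1.** *If there is a clean ring, then $\mathcal F$ is hard over $M$.*

***Proof.*** We reduce from Vertex Cover on a graph $\Gamma$ of maximum degree three without isolated vertices. A link may be harmful only when many copies of it are interleaved in a particular way. The first two steps deal with this.

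*Step 1: Positions.* A *placement* of a piece is a strictly increasing map from its cells to the positive integers, which we call *zones*. Let $D$ be an expansion of a single arc. It exists because the orders of the links can be merged one after another.

Call two placements of $X_0$ adjacent if they are the restrictions of a placement of $D$ to its two ends. By Ramsey's theorem, every 2-colouring of the placements of $X_0$ is constant within some infinite set of zones. Since $D$ can be placed in that set, this graph is not bipartite. Fix an odd cycle in it, of length $g$, and a placement of $D$ for each of its edges. Let $q$ be the number of zones used.

Replace each edge of $\Gamma$ by a path with $g$ edges. Map all these paths around the cycle from a common starting node, and orient their edges accordingly. We obtain an expansion $G^*$ whose cells are assigned to $q$ zones so that every link is placed. We order its cells by zone, and arbitrarily within a zone. The joints and links of $G^*$ form the graph $\Gamma'$ in which each edge of $\Gamma$ is replaced by a path with $gp$ edges.

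*Step 2: A background.* Call a piece *safe* if all its shuffles with members of $\mathcal J$ have good completions. The empty piece is safe, and so are subpieces of safe pieces.

Fix a large constant $q^*$. A *slot* is a pair $(i,\pi)$, where $\pi$ places $H_i$ within the first $q^*$ zones. A *stack* at this slot is an infinite sequence of copies of $H_i$, all placed by $\pi$. In each zone, their cells appear in increasing or in decreasing order of index. Thus each slot has finitely many stacks.

For a list of stacks, let $\Omega_n$ be the shuffle of the first $n$ copies from every stack. Its cells are ordered by zone, then by position in the list, and then as in the stack. Any choice of $n$ copies from each stack gives a piece isomorphic to $\Omega_n$.

Start with the empty list and process the slots one at a time. If a stack at the current slot can be appended so that all $\Omega_n$ are safe, append one. Otherwise call the slot *blocked*. From now on, $\Omega_n$ refers to the final list. We need two properties.

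(a) There is a constant $m$ with the following property. Take $m$ copies of a link at one blocked slot, and shuffle them into $\Omega_m$ so that they follow its cells in every zone. Then the result is unsafe, whatever the order among the new copies.

To see this, choose $n$ so large that every rejected stack already gave an unsafe piece with $n$ copies. For large $m$, repeated use of the Erdős–Szekeres theorem finds $n$ of the new copies that form the beginning of a stack.

(b) If $q^*$ is large enough, there are $q$ zones within which every slot is blocked.

Ramsey's theorem gives a large set of zones in which, for each $i$, either all slots of $H_i$ are blocked or none is. Suppose none is. Place the shuffle from Fact 1 for $H_i$ in these zones. Its copies of $H_i$ occupy slots with disjoint sets of zones, so together they form a subpiece of $\Omega_1$. This contradicts the safety of $\Omega_1$.

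We move $G^*$ into the zones from (b), preserving their order.

*Step 3: The instance.* Let $n=|V(G^*)|$. Shuffle $G^*$ into $\Omega_{m+n}$ so that its cells come last in every zone. There are finitely many unsafe pieces of the form in (a). For each, fix a piece $Z\in\mathcal J$ that witnesses its unsafety. For every such $Z$ and every way of inserting its cells into the order of $\Omega_{m+n}\cup G^*$, shuffle in $n+1$ copies of $Z$ in that way. Let $I$ be the completion of the result.

The witnesses give finitely many completions that are not good. Choose a forbidden substructure in each, and let $M_0$ consist of their vertices in $M$. Drop from $I$ all marks and all facts that involve $M-M_0$. The size of $I$ is polynomial, and only a fixed finite set of labels occurs. Hence $I$ can be computed in polynomial time.

Let $\mathrm{opt}$ be its optimum. We claim that, for a constant $c$,
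$$\tau(\Gamma')-c\le\mathrm{opt}\le\tau(\Gamma').$$

For the upper bound, delete the ports of a vertex cover of $\Gamma'$. As the ring is clean, what remains is the completion of a shuffle of the safe piece $\Omega_{m+n}$ with a member of $\mathcal J$.

For the lower bound, let $U$ be an optimal solution, so $|U|\le n$. It misses $m$ copies in every stack and one copy of every insertion of every $Z$. The number of slots is bounded, and $\Gamma'$ has maximum degree three. So if $U$ misses more than a suitable constant $c$ of the links of $G^*$, then $m$ of them share a slot and form an induced matching of $\Gamma'$. By (a), these links, the background and a surviving copy of some $Z$ show that $I-U$ is not good.

Thus $U$ misses at most $c$ links. Map each vertex of $U\cap V(G^*)$ to its joint, or to a joint of its link if it lies in no joint. Adding one joint from each missed link gives a vertex cover of $\Gamma'$. This proves the claim.

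Finally, $\tau(\Gamma')=\tau(\Gamma)+|E(\Gamma)|(gp-1)/2$ and $|E(\Gamma)|\le3\tau(\Gamma)$. Bounded values of $\tau(\Gamma)$ can be found by brute force. Hence an approximation of $\mathrm{opt}$ with a factor close enough to $1$ approximates $\tau(\Gamma)$ within the factor from Section 2.2. ∎

By the hypothesis of Theorem 3, there is no clean ring.

### 6.3 Left and right joints

A link is *critical* if deleting either of its two ports leaves a member of $\mathcal J$. A *bridge* is a link obtained from a shuffle of two joints in $\mathcal J$ by labelling the pair of ports. Bridges are critical and respect both joints. A joint is *active* if it is an end of some bridge.

**Lemma 2.** *Every active joint can be given a side, left or right, depending only on its isomorphism type, such that:*

1. *active joints at the two ends of a critical link have different sides;*
2. *if $X$ is active and $X\subseteq X'\in\mathcal J$, with the same port, then $X'$ is active and has the same side.*

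***Proof.*** Let $H$ be a critical link between active joints $X$ and $Y$. To *insulate* $H$ means to replace it by five links: a bridge leaving $X$, the same bridge backwards, $H$, a bridge leaving $Y$, and that bridge backwards.

Suppose that critical links between active joints form an odd closed walk. Insulating each of them gives a ring. In an expansion, no two copies of the original links share a joint. Deleting a port of every link removes the pair of ports from every added bridge. What remains is a shuffle of subpieces of joints and of critical links that lack a port. So the ring is clean, a contradiction. This proves the first claim.

For the second, a bridge from $X$ to $Y$ extends to a bridge from $X'$ to $Y$. ∎

### 6.4 Loose pieces

An *obstruction* is a piece outside $\mathcal J$ whose proper subpieces are all in $\mathcal J$. Its graph is connected.

Consider a loose obstruction whose graph is a tree. It has at least two vertices, and no set of more than two vertices is labelled. Removing an edge splits it into two active joints, whose ports are the ends of that edge. By Lemma 2, any two disjoint joints of this form have different sides. A vertex of degree at least three would give three pairwise disjoint ones, so the tree is a path $v_1,\dots,v_m$. We call it a *basic path*.

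For $i<m$, let $P_i$ be the prefix that ends in the port $v_i$. For $j>1$, let $Q_j$ be the suffix that starts in the port $v_j$. They have different sides whenever $i<j$. We can therefore number every basic path so that all its prefixes are left and all its suffixes are right.

Let $S$ be the set of labels of first vertices of basic paths, and $T$ the set of labels of last vertices. These sets are disjoint. A pair $(x,y)$ in a loose piece is a *step* if the subpiece on $(x,y)$, including its order, is isomorphic to that on some $(v_i,v_{i+1})$ in a basic path. A *route* is a path of steps from an $S$-vertex to a $T$-vertex.

**Lemma 3.** *A loose piece is in $\mathcal J$ if and only if it has no route.*

***Proof.*** ($\Rightarrow$) Let $G\in\mathcal J$ be loose, and write $(G,x)$ for $G$ with port $x$. By Lemma 2, this joint is left if $x$ is an $S$-vertex and right if $x$ is a $T$-vertex. So it suffices to show that if $(G,x)$ is left and $(x,y)$ is a step, then $(G,y)$ is left.

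Let the step correspond to $(v_i,v_{i+1})$. No member of $\mathcal J$ that contains $G$ can contain a copy of $v_i,\dots,v_m$ with $x$ in the role of $v_i$. For $i=1$, this copy would be an obstruction. For $i>1$, that member would be both left and right at $x$.

In particular, $i+1<m$. Attach a fresh copy of $Q_{i+2}$ to $y$ by the label of $(v_{i+1},v_{i+2})$. Order it so that together with $x,y$ it forms a copy of $v_i,\dots,v_m$. The result is not in $\mathcal J$, so it is a bridge between $(G,y)$ and the right joint $Q_{i+2}$. Hence $(G,y)$ is left.

($\Leftarrow$) A *block* of a graph is a maximal connected subgraph without a cut vertex. The *rank* of a piece is the pair consisting of the largest block size $b$ and the number of blocks of that size. We order ranks lexicographically. Passing to a subpiece does not increase the rank.

Take a counterexample $H$ of minimum rank. We may assume that it is an obstruction. It is not a basic path, so $b\ge3$.

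Choose a largest block $B$ and a vertex $x\in B$ such that all other largest blocks lie in $X$, the set of vertices reachable from $x$ without entering $B-x$. To find them, root the block tree at a largest block and take a largest block farthest from the root. Let $x$ be its cut vertex towards the root, or any of its vertices if it is the root.

Choose distinct $y,z\in B-x$. Three copies of $H$ form a ring with the joints $X$, $\{y\}$ and $\{z\}$, where $X$ has port $x$. We show that this ring is clean.

Consider an expansion after a port of every link has been deleted. Its natural map to $H$ preserves singleton labels and steps, so it has no route. Each joint is attached to the rest of a link only through its port, and each link retains at most one port. Hence every component contains at most one port, and every link has lost a vertex of $B$.

Consequently, all blocks of size $b$ in a component lie in a single copy of $X$. For a component with a port of type $x$, this is the shared joint. For a port of type $y$ or $z$, it is the private copy of $X$ in the one adjacent $y$–$z$ link. A component without a port lies within a single link.

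So every component has smaller rank than $H$ and belongs to $\mathcal J$. The ring is clean, a contradiction. ∎

Together with Fact 2, this gives the following.

*Fact 3.* A piece is in $\mathcal J$ if its cells can be split into singletons so that no route arises.

### 6.5 Removing the order

**Lemma 4.** *If a one-cell piece belongs to $\mathcal J$, then so does every loose piece obtained by ordering its vertices.*

***Proof.*** Let $B$ be a counterexample with the fewest vertices, and let $B^\circ\notin\mathcal J$ be an ordering of it. Then $B^\circ$ is an obstruction, and it has a route by Lemma 3.

By Fact 1, some shuffle $W$ of copies of $B^\circ$ with a member of $\mathcal J$ has a completion that is not good. For a subpiece $U\subseteq W$, let $\widehat U$ be its completion, viewed as a one-cell piece. Choose $U$ minimal with $\widehat U\notin\mathcal J$. Then $\widehat U$ is an obstruction. By Lemma 2, it has at most one $S$-vertex and at most one $T$-vertex.

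Fact 2 gives $U\notin\mathcal J$, so $U$ contains a whole copy of $B^\circ$. This copy contains the unique $S$-vertex $s$ and the unique $T$-vertex $t$ of $U$. As $B\in\mathcal J$, there is a vertex $z$ of $U$ outside the copy. There are two cases.

*Case 1: The label of $z$ occurs on a basic path.* It occurs at an inner vertex $v_i$. Glue $P_i$ to $\widehat U$ by identifying $v_i$ with $z$. Put the other vertices of $P_i$ before or after the cell, as their order requires. The result $H$ is a link between the left joints $\{s\}$ and $P_i$.

The piece $H-z$ is a shuffle of $\widehat U-z$ and $P_i-v_i$, so it is in $\mathcal J$. The piece $H-s$ arises by collapsing from $U-s$ with $P_i$ glued on at $z$. Before collapsing, the only $T$-vertex is $t$, since $P_i$ has none by Lemma 3. The component of $t$ lies in $B^\circ-s$ and contains no $S$-vertex. By Facts 2 and 3, $H-s\in\mathcal J$.

Thus $H$ is a critical link between two left joints, contrary to Lemma 2.

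*Case 2: The label of $z$ occurs on no basic path.* Then $z$ is never an end of a step. Obtain $H$ from $\widehat U$ by splitting off $z$ as a first cell. By Fact 2, $H\notin\mathcal J$. Form a ring of length seven from

- $H$, as a link from $\{z\}$ to $\{s\}$;
- the insulated critical link $B^\circ$ from $\{s\}$ to $\{t\}$;
- $H$, as a link from $\{t\}$ to $\{z\}$.

Delete a port of every link in an expansion. The interiors of the insulated chains fall into members of $\mathcal J$, as in Lemma 2. A copy of $H$ that has lost $z$ is a subpiece of $\widehat U-z\in\mathcal J$.

Every other component consists of copies of $H-s$ and $H-t$ glued at $z$. Replace their large cells by $U-z-s$ and $U-z-t$, respectively, and keep the labels of all sets that contain $z$. No route can use $z$, and each copy lacks an $S$-vertex or a $T$-vertex. So this piece is in $\mathcal J$ by Fact 3, and collapsing restores the component. The ring is clean, a contradiction. ∎

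***Proof of Theorem 3.*** Take $S$ and $T$ as above. Let $E$ consist of the triples that form a step for at least one of the two orders of the pair.

An $S$–$T$ path in a member of $\mathcal B$ becomes a route under a suitable ordering, because every orientation of a path is acyclic. Lemmas 3 and 4 exclude this. Conversely, any ordering of a structure without an $S$–$T$ path is in $\mathcal J$ by Lemma 3. That structure is therefore good. ∎

## 7 From paths to bounded schemes

We first find a sound scheme for each infinite $\mathcal F$-free structure. We then make schemes bipartite, and finally bound their size.

### 7.1 Infinite structures

**Lemma 5.** *Let $M$ be an infinite $\mathcal F$-free structure.*

1. *If $\mathcal F$ is not hard over $M$, then for some finite $C\subseteq M$, the structure $M$ fits a sound scheme with context $C$.*
2. *If $\mathcal F$ is not hard over the empty context, then for some finite $C\subseteq M$, the structure $M-C$ fits a sound scheme with empty context.*

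***Proof.*** We prove the first claim. Every partition $\mathcal Q$ of $V(M)$ into finitely many parts defines a scheme that $M$ fits. Its context $C$ is the union of the finite parts. A colour consists of an infinite part and a singleton label over $C$ that occurs in this part. The set $A(u,v)$ contains the labels of all pairs of distinct vertices from the two parts concerned.

Suppose that none of these schemes is sound. For each $\mathcal Q$, choose a copy of some $F\in\mathcal F$ in a structure that fits its scheme. We choose witnesses in $M$ for the vertices and pairs of this copy.

- If $a\in C$, let $w_a=a$. Otherwise, let $w_a$ be a vertex of $M$ with the colour of $a$.
- If $a,b\notin C$ are distinct, let $(w_{ab},w_{ba})$ be a pair of distinct vertices from their parts that has the label of $(a,b)$.
- For all other distinct $a,b$, let $(w_{ab},w_{ba})=(w_a,w_b)$.

Take an ultrafilter on the set of partitions that contains, for each $\mathcal Q$, the set of all its refinements. Since $\mathcal F$ is finite, $F$ is the same almost everywhere. Let $\mathcal U_a$ and $\mathcal U_{ab}$ be the images of the ultrafilter under $\mathcal Q\mapsto w_a$ and $\mathcal Q\mapsto(w_{ab},w_{ba})$.

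Every subset of $V(M)$ is a union of parts for almost all $\mathcal Q$, and $w_{ab}$ lies in the part of $w_a$. Therefore the projections of $\mathcal U_{ab}$ are $\mathcal U_a$ and $\mathcal U_b$.

Let $F_0$ consist of those $a$ for which $\mathcal U_a$ is principal, say at $m_a$. For almost all $\mathcal Q$, the set $\{m_a\}$ is a part, so $a$ is the vertex $m_a$ of $C$. Let $F_1$ be the set of the other vertices of $F$.

*Realizing paths.* For every sequence $a_1,\dots,a_j$ of distinct vertices of $F_1$, there is an ultrafilter on $V(M)^j$ with projections $\mathcal U_{a_i}$ and $\mathcal U_{a_ia_{i+1}}$. It suffices to check the finite intersection property. Given sets $A_i\in\mathcal U_{a_ia_{i+1}}$, let $Y_1=V(M)$, and let $Y_{i+1}$ be the second projection of $A_i\cap(Y_i\times V(M))$. By induction $Y_i\in\mathcal U_{a_i}$, so $Y_j$ is nonempty.

Take the product of these ultrafilters over all the finitely many sequences. Identify coordinates that are equal almost everywhere. This gives an ultrafilter $\mathcal V$ on $V(M)^B$ for a finite index set $B$.

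*Repeating them.* Define a marked structure $B^{(n)}$ over $M$ on $n$ ordered copies of $B$. The mark of a set $X$ is the projection of $\mathcal V^{\otimes n}$ to $V(M)^X$. Its facts are those that hold in $M$ almost everywhere. The mark of a pair also records whether its vertices lie in one copy and, if not, which of them comes first.

All coordinates are non-principal. So they are almost everywhere distinct from each other and from any finitely many vertices of $M$. Thus every finite part of $M\cup B^{(n)}$ embeds in $M$, and $B^{(n)}$ is good.

If $X$ meets several copies, its ultrafilter is the ordered product of those of its intersections with the copies. Its label is therefore determined by the labels of its proper subsets, together with the order if $|X|=2$. Hence there is a filling rule under which $B^{(n)}$ is the sum of $n$ copies of $B^{(1)}$. In all other situations, let the rule assign no facts and no mark. Apply Theorem 3 with $\mathcal B=\{B^{(1)}\}$.

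*The contradiction.* Define a marked structure $F'$ over $M$ on the vertex set $F_1$. Its singleton and pair labels are those given by $\mathcal U_a$ and $\mathcal U_{ab}$, with all pairs recorded as lying in one copy. Larger sets receive their facts from $F$, with $m_a$ in place of each $a\in F_0$.

By the choice of the witnesses, $F_1$ and the vertices $m_a$ induce a copy of $F$. So $F'$ is not good and must have an $S$–$T$ path. The coordinates introduced for this sequence of vertices form a walk in $B^{(1)}$ with the same labels. Consecutive coordinates are distinct because $w_{ab}\ne w_{ba}$. Thus $B^{(1)}$ has an $S$–$T$ path, contrary to Theorem 3.

For the second claim, discard the finite parts and take all labels over the empty context. Then $F_0$ is empty, and the same proof applies. ∎

### 7.2 Making a scheme bipartite

**Lemma 6.** *Suppose that $\mathcal F$ is not hard over a finite context $C$. If a structure over $C$, finite or infinite, fits a sound scheme, then it fully fits a sound bipartite scheme with the same context and no more colours.*

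***Proof.*** Among the sound schemes with context $C$ that the structure fits, choose one with the fewest colours. Subject to this, maximize $\sum_{u,v}|A(u,v)|$. The structure fully fits this scheme.

Suppose that the scheme is not bipartite. Let $\Phi$ be a minimal, possibly empty, set of confusable pairs that together with the constrained pairs forms a non-bipartite graph. A *list* is a member of $\Phi$ or a set containing a single colour.

We claim that for any two lists $\Lambda,\Lambda'$, the sets $A(u,v)$ with $u\in\Lambda$ and $v\in\Lambda'$ have a common label.

- If one list is a singleton, this follows from the definitions.
- If $\Lambda=\Lambda'\in\Phi$, then by the minimality of $\Phi$ there are no loops and $\Lambda$ is not constrained. Every label is common.
- Let $\Lambda=\{u,u'\}$ and $\Lambda'=\{v,v'\}$ be different. If a member of one list is constrained with neither member of the other, the claim follows from confusability. Otherwise, after renaming, both $u,v$ and $u',v'$ are constrained. The walk $v,u,u',v'$ can then replace $\Lambda'$ in any odd closed walk, contrary to minimality.

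Let $\mathcal B$ consist of all finite structures that fit the scheme, with each vertex marked by a list containing its colour. Fill a blank pair with a common label for its two lists, and give larger blank sets no facts. Sums then fit the scheme, so Theorem 3 provides a path description.

A *token* is a pair $(u,\Lambda)$ with $u\in\Lambda$. Its singleton label is $\lambda(u)$ marked by $\Lambda$, which depends only on $\Lambda$. Draw an arc from $(u,\Lambda)$ to $(v,\Lambda')$ if some label in $A(u,v)$ forms a triple of $E$ with their singleton labels. Call a token *left* if it is reachable from an $S$-token, and *right* otherwise. Every path of tokens is realized in a member of $\mathcal B$, so all $T$-tokens are right.

(i) *No colour is constrained with itself, and tokens of constrained colours have different sides.* Otherwise we can choose one token for each colour so that some constrained $u,v$ are on the same side. Enlarge $A(u,v)$ and $A(v,u)$ to all labels. In a structure that fits the enlarged scheme, give each vertex the list and the side of its colour's token. All $S$-vertices are left, all $T$-vertices are right, and no arc leads from left to right. So the enlarged scheme is sound, contrary to maximality.

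(ii) *For $\Lambda=\{u,u'\}\in\Phi$, the tokens $(u,\Lambda)$ and $(u',\Lambda)$ have different sides.* Otherwise merge $u$ and $u'$, taking unions of the sets $A$. Give the merged colour the list $\Lambda$ and the common side, and choose any token for each other colour. A label between different sides comes from a set belonging to two tokens with the same lists and sides. So again no arc leads from left to right. The merged scheme is sound and has fewer colours, a contradiction.

(iii) *Each member $u$ of a confusable pair $\{u,u'\}$ is constrained with some colour.* Otherwise all vertices of colour $u'$ could be given colour $u$.

By (i), all tokens of a colour in a constrained pair have the same side. By (iii), this covers all colours in $\Phi$. By (i) and (ii), these sides form a bipartition of the constrained pairs together with $\Phi$. This contradicts the choice of $\Phi$. ∎

### 7.3 A uniform bound

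***Proof of the hardness parts of Theorems 1 and 2.*** Suppose that $\mathcal F$ is hard over no context. We show that (P) holds.

By Lemmas 5 and 6, every infinite $\mathcal F$-free structure fully fits some sound bipartite scheme. So does every finite one, with the whole structure as context and no colours.

For such a scheme $\mathcal A$, let $\psi_{\mathcal A}$ say the following: there are a copy of its context $C$ and representatives, as in Section 5, such that every set of at most $h$ vertices outside $C$ has a fitting colouring by available colours. This is a first-order sentence, and every $\mathcal F$-free structure satisfies one of these sentences. By compactness, finitely many of them suffice.

Let $G$ be a finite model of one of these finitely many sentences $\psi_{\mathcal A}$. Call the two sides of $\mathcal A$ left and right. Every vertex outside $C$ has at least one available colour, and at most one on each side. Call it a *source* if it has only a left colour, and a *sink* if it has only a right colour. Draw an arc from $x$ to $y$ if $x$ has a left colour $u$, the vertex $y$ has a right colour $v$, and the label of $(x,y)$ is not in $A(u,v)$.

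A set of vertices has a fitting colouring by available colours if and only if it contains no path from a source to a sink. Indeed, such a path forces its sink to be left. If there is no such path, colour the vertices reachable from sources left and all others right. Hence $G$ has no such path with at most $h$ vertices.

Let $d(x)$ be the least number of vertices on a path from a source to $x$, truncated at $h+1$. Sources have value $1$ and sinks have value $h+1$. Define a new scheme with context $C$ whose colours are the pairs
$$(\text{set of colours available at }x,\ d(x))$$
that occur in $G$. Keep the singleton labels. Allow all pair labels except those that would create an arc along which $d$ increases by more than one.

The structure $G$ fits the new scheme. Its sets of pair labels are nonempty: $G$ supplies a label for distinct colours, and all labels are allowed for equal colours. In any structure that fits it, we read availability off the new colours. A path from a source to a sink then has more than $h$ vertices. So every set of at most $h$ vertices fits $\mathcal A$, and the new scheme is sound.

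It has at most $|K|^2(h+1)$ colours, where $K$ is the colour set of $\mathcal A$. Applying Lemma 6 once more proves (P).

If $\mathcal F$ is only assumed not to be hard over the empty context, use the second part of Lemma 5. The sentences now assert the existence of a fixed number of discarded vertices in place of a context. The same argument proves (U). ∎

## 8 Group control by deleting individuals

### 8.1 Rules with finitely many patterns

**Corollary 1.** *For every pattern rule $f$, priced $f$-R-DGCDI is in P or NP-complete. The unpriced problem is either solvable up to an additive constant in polynomial time or NP-hard to approximate within some factor $1+\varepsilon$.*

***Proof.*** An instance is an arbitrary structure with a binary relation for the profile and a unary relation for the targets. Let $\mathcal F$ consist of the patterns, with the root marked as a target and the other individuals marked in all possible ways. A deletion succeeds exactly when the remainder is $\mathcal F$-free. Apply Theorems 1 and 2. ∎

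**Corollary 2.** *Fix the number of targets. Then priced DGCDI is in P or NP-complete for every pattern rule, and priced CGCDI is in P or NP-complete for every objection rule.*

***Proof.*** In both cases, the attacker must destroy all patterns rooted at targets. Fix one of the finitely many profiles on the targets. If it already contains such a pattern, the answer is NO. Otherwise, record the opinions between the targets and each other individual by unary relations. Every structure in this signature arises, and the task becomes priced $\mathcal F$-Deletion for a finite $\mathcal F$. The control problem is NP-complete if one of these finitely many problems is, and in P otherwise. ∎

### 8.2 Infinitely many patterns allow intermediate complexity

A rule is *immune to constructive deletion* if deleting individuals never turns a socially disqualified individual into a socially qualified one. For such a rule, the instances without a socially qualified target form a hereditary class, possibly with infinitely many minimal forbidden structures.

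**Theorem 4.** *If P ≠ NP, there is a polynomial-time social rule that is invariant under renaming individuals and immune to constructive deletion, and for which both priced and unpriced R-DGCDI are neither in P nor NP-complete.*

***Proof.*** Let $L$ be a set of positive integers. Call a society *exceptional* if its qualification graph has the following two properties.

- Some weakly connected component $Q$ is a directed path with a loop at its first vertex and no further arcs. Moreover, $|Q|\ge2$, $|Q|\in L$, and $Q$ contains more than half of the society.
- No individual on a directed cycle of length two is qualified by four or more individuals.

Let $f_L$ agree with $f^{\mathrm{LSR}}$, except that in an exceptional society it rejects the last individual $z$ of $Q$. After deletions that spare $z$, either $z$ is unreachable from all loops or the society is still exceptional. So $f_L$ is immune to constructive deletion.

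If $L$ is finite, the priced problem is in P. The attacker takes the better of a minimum-price separator between loops and targets and the best solution that leaves an exceptional society. Such societies have bounded size.

If $L$ is cofinite, the unpriced problem is NP-hard. Take a 3-SAT formula with three distinct variables per clause, and create:

- for each variable $x$, a self-qualifying individual $a_x$ who qualifies a target $a_{\bar x}$;
- for each clause, two individuals who qualify each other, one of whom is also qualified by the clause's three literal individuals;
- a separate path $Q$ as above, whose last individual is a target.

There are no other qualifications, and the budget is the number of variables. A solution must delete exactly one of $a_x,a_{\bar x}$ for every $x$, and nothing else. It succeeds if and only if the remainder is exceptional. This means that every clause contains a deleted literal.

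We now choose $L$ by delayed diagonalization. Define a nondecreasing function $\gamma$ with $\gamma(1)=0$, and put $n\in L$ if and only if $\gamma(n)$ is even. To obtain $\gamma(n+1)$, run $n$ steps of a brute-force search.

- If $\gamma(n)=2i$, search for an instance on which the $i$-th clocked polynomial-time machine decides the unpriced problem wrongly.
- If $\gamma(n)=2i+1$, search for a formula on which the $i$-th clocked polynomial-time transducer fails as a reduction from 3-SAT to the priced problem.

Increase $\gamma$ by one if the search succeeds, and leave it unchanged otherwise. Only instances with at most $n$ individuals are examined, and their answers depend only on $L\cap\{1,\dots,n\}$. Hence $\gamma(n)$ is well defined and computable in time polynomial in $n$. So $f_L$ is computable in polynomial time.

If $\gamma$ stops at an even value, then $L$ is cofinite and the unpriced problem is both NP-hard and in P. If it stops at an odd value, then $L$ is finite and 3-SAT reduces to a problem in P. Both cases contradict P ≠ NP.

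Thus the unpriced problem is not in P, and the priced problem is not NP-hard. As the former is a special case of the latter, both statements hold for both problems. ∎

## 9 Conclusion

### 9.1 Hardness and prices

For finitely many forbidden patterns, and assuming P ≠ NP, priced deletion is easy exactly when a bounded number of guessed vertices reduces it to a bipartite conflict graph in the sense of condition (P). This classifies priced relaxed destructive control for every pattern rule. Whenever the priced problem is hard, a constant number of expensive individuals already makes it hard.

### 9.2 Future work

Theorem 2 does not classify the exact unpriced problem. By Observation 1, its approximable side contains NP-complete problems, and we do not know whether it also contains intermediate ones.

Our bound $k$ comes from compactness. It would be useful to have an explicit bound and a procedure that decides (P).

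Finally, under the consensus-start-respecting and iterative consensus rules of [10], a deletion can both help and harm an individual. These rules lie outside our framework, as do bribery and microbribery.
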